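# Self-financing Depth-limited Responses: Gain Guarantees and Constant-size Gadgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-limited solving can exploit an opponent model in games that are too large to solve. Milec, Kubíček and Lisý state that their continual depth-limited restricted Nash response has nonnegative gain and exploitability at most $p/(1-p)$ times the gain, up to error terms. A Nash equilibrium meets both bounds, so they promise no exploitation. We also show that both can fail when subgames are resolved online. We give an online response that uses the standard value function, satisfies the safety bound, and gains at least a sum of explicit local optima. If the responder's equilibrium is unique and the opponent has a completely mixed one, no equally safe online algorithm guarantees more from the model's first mistakes. In every game, a randomized variant collects a logarithmic fraction of the best opportunity along the play, and this fraction is asymptotically optimal. The error over $D$ levels is $D(2\epsilon_V+\epsilon_R)$, and the constant 2 cannot be lowered. The cost of a step is independent of depth, and we settle the open problem of constant-size gadgets.

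## 1 Introduction

Strong programs for large imperfect-information games compute their strategy during play. They solve a small part of the game, summarize the rest by a value function, and repeat [4, 7]. The result approximates a Nash equilibrium, which makes no attempt to punish a weak opponent.

The restricted Nash response (RNR) [2] trades safety for gain by assuming that the opponent follows a model with probability $p$. Milec, Kubíček and Lisý [1] combined it with depth-limited solving. Their algorithm, CDRNR, reads the model only inside the look-ahead and needs no value function trained for that model. Its analysis leaves three issues. The guaranteed gain is only zero. The error grows with the number of information sets. Finally, every step keeps the whole path from the root, and the authors ask whether a gadget of constant size can replace it.

We address all three issues with one rule: every subgame pays for its own risk out of its own gain. We call the resulting algorithm the self-financing restricted Nash response (SFRNR).

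The paper contributes the following. **1)** We show that the gain and safety theorems of [1] fail in online play, even with exact values and unique solutions. **2)** We prove the safety bound for SFRNR and replace the zero in the gain bound by a sum of local optima. The error term contains no counts of information sets. **3)** We prove matching limits on the gain, the timing of exploitation, and the error. **4)** We construct an exact gadget of depth-independent size when the play outside the subgame is fixed, and show that none exists when that play adapts to the ranges. The results are theoretical, and Appendix B contains the proofs.

## 2 Background

We consider a finite two-player zero-sum game with perfect recall. Player 1 maximizes a utility $u\in[-1,1]$, and the value of the game is $v$. Information sets are defined at all histories, as in [3]. We identify strategies with realization plans $x$ and $y$, so $u(x,y)$ is bilinear. A history $h$ is reached with probability $\pi_c(h)x(h)y(h)$, where $\pi_c$ is the contribution of chance.

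Given a model $y^F$, the **gain** of $x$ is $\mathcal G=u(x,y^F)-v$ and its **exploitability** is $\mathcal E=v-\min_y u(x,y)$. For $t\in[0,1]$, let $K(t)$ be the set of all plans $ty^F+(1-t)y$, and put
$$R_t=t\,\mathcal G-(1-t)\,\mathcal E=\min_{\rho\in K(t)}u(x,\rho)-v .$$
RNR maximizes $R_p$. We assume $0\le p<1$. Since $y^F\in K(t)$, we always have $R_t\le\mathcal G$.

**Depth-limited Solving.** A subgame partitioning cuts the game at public states into a tree of **subgames** with $D$ levels. The top subgame is the **trunk**. A play leaves a subgame at a terminal history or at the root of a child, and no information set crosses a cut. Each subgame has at most $N$ histories, counting the roots of its children. A **continuation** at $S$ is a strategy from the root of $S$ to the end of the game.

An algorithm is **online** if, for each value of its private randomness, its play in $S$ depends on the model only through the model's play in $S$ and the ancestors of $S$. It is **$p$-sound** if $R_p\ge0$, that is $\mathcal E\le\frac p{1-p}\mathcal G$, for every model.

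**Value Function.** Let the players reach the root of a subgame with reach vectors $r$ and $\rho$. Let $I$ and $J$ range over the root information sets of players 2 and 1. For continuations $\xi$ of player 1 and $\tau$ of player 2, define
$$m(I)=\sum_{h\in I}\pi_c(h)r(h),\qquad b^\xi(I)=\min_{\tau'}\sum_{h\in I}\pi_c(h)r(h)\,u(\xi,\tau'\mid h),$$
$$m'(J)=\sum_{h\in J}\pi_c(h)\rho(h),\qquad b^\tau(J)=\max_{\xi'}\sum_{h\in J}\pi_c(h)\rho(h)\,u(\xi',\tau\mid h).$$
A value function $\bar V$ has **error** $\epsilon_V\le1$ if, at the root of any subgame, it returns vectors $w,w'$ with
$$|w-b^\xi|\le\epsilon_Vm,\qquad |w'-b^\tau|\le\epsilon_Vm',\qquad\langle\rho,w\rangle=\langle r,w'\rangle$$
for some equilibrium $(\xi,\tau)$ of the game started with these reaches. Vector inequalities are coordinatewise. Thus we measure the error in the expected utility conditional on an information set. The last identity holds for exact values. It can always be enforced by shifting $w$ along $m$ and $w'$ along $m'$, which at most doubles the error.

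Once player 1 is fixed above $S$, we write $m_S$ for the vector $m$ at $S$. Then $M_S(y)=\langle y,m_S\rangle$ is the probability of reaching $S$ against $y$, and we put $P_S=M_S(y^F)$.

**CDRNR.** In subgame $S$, CDRNR maximizes the RNR objective in the **full gadget**. This game consists of $S$ and its ancestors. Player 1 is fixed in the ancestors, and the value function evaluates every exit. Theorems 5.2 and 5.3 of [1] state that
$$\mathcal G\ge-e_0,\qquad\mathcal E\le\tfrac p{1-p}\mathcal G+e_0 .$$
Here $e_0$ is a sum over the explored subgames. It contains the regret of each solve, $\epsilon_V$ for each border information set, and $(1-p)\epsilon_V$ for each information set at an exit from the path.

## 3 Gadgets in Online Play

An online player solves only the subgames that are reached. The opponent, however, responds to the strategy formed by all of them together.

### 3.1 Full Gadget

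**Observation 1.** *For every $p\in(0,1)$, there is a game and a model for which CDRNR, with exact values and exact unique solutions, has $\mathcal G<0$ and $\mathcal E=1$.*

Put $\theta=\min\{1,\frac1{2p}\}$ and $\delta=\theta-\frac12>0$. In the trunk, player 2 secretly picks heads or tails, and a fair public coin selects one of two identical subgames. There player 1 guesses the pick, winning 1 if right and losing 1 if wrong. After a wrong guess of tails, player 2 may refund $\delta$. The value is 0. The model picks heads with probability $\theta$ and always refunds.

Let $k$ be the probability of guessing heads minus that of guessing tails in the resolved subgame. Let $d$ be the same difference for the pick, under the mixture of the model and the free opponent. The other subgame has value $|d|$, so the full gadget gives
$$\tfrac12\min_d\,(dk+|d|)+\tfrac14p\theta\delta(1-k).$$
The free opponent can achieve $d=0$ because $p\theta\le\frac12$, so the first term is zero. The unique optimum is $k=-1$. Player 1 therefore guesses tails in both subgames, which gives $\mathcal E=1$ and $\mathcal G=(\theta-2)\delta<0$.

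Each subgame counts on the other to cover its risk. The example does not apply if all subgames are solved in one global order, each seeing the earlier solutions. That procedure, however, solves subgames that are never reached.

### 3.2 Exact Gadget

Definition 5.1 of [1] asks a gadget to give each information set of player 1 the value that it has when the opponent best-responds in the whole game. Whether a small gadget can do this depends on how player 1 behaves at the exits. As in [1], chance weights in a gadget need not sum to one.

**Theorem 1 (Size of exact gadgets).** *Let player 2 have $n$ information sets at the root of $S$.*

*(a) Fix the strategy of player 1 outside the subtree of $S$. There is a gadget described by at most $2n-1$ nodes, with two numbers per node, that reproduces the best-response value and the best-response reaches of the whole game for every continuation at $S$. Given the counterfactual values at the exits, the gadget of a child is obtained from that of its parent in $O(N)$ operations.*

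*(b) Suppose instead that the exits are evaluated by the optimal value function. There are games with $n=2$ in which any explicit game reproducing the value of the full gadget, as a function of the counterfactual values at $S$, contains at least $D-1$ real numbers.*

In (b), an explicit game is a finite zero-sum game with perfect recall whose payoffs are affine in those counterfactual values.

### 3.3 Skeleton Gadget

Exactness alone does not give soundness. Let player 2 either quit for utility 0 or enter one of $k$ equally likely public subgames. In each, player 1 takes a safe $1/k$ or lets player 2 choose between $2/k$ and $1/k-1$. The model enters and chooses $2/k$. If the other subgames play safely, taking the risk in one creates no exploitability. An exact gadget therefore takes it in all of them, and we obtain $\mathcal G=2/k$ and $\mathcal E=1-1/k$. This is the double counting of gifts identified by Brown and Sandholm [6].

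We therefore use the gadget of Theorem 1(a) with all outside payoffs set to zero, and call it the **skeleton**. It computes $b\mapsto\min_y\langle y,b\rangle$, so it records exactly which reach vectors the opponent can produce. We apply it to changes in counterfactual values. A minimum of a sum is at least the sum of the minima, so the charges of different subgames can be added safely.

In the coin game in Figure 3 of [1], the deviation has $b=(-2,-\frac12,-1,5)$. The resolving gadget reports $-3.5$ and the max-margin gadget reports $-2$. The skeleton reports the correct value $\min(b_1,b_2)+\min(b_3,b_4)=-3$.

## 4 Self-financing Model Exploitation

### 4.1 Definition

Each subgame $S$ receives a **promise** $w_S$, which has one counterfactual value for each root information set of player 2. The promise is **feasible** if $|w_S|\le2m_S$ and some continuation $\xi$ has $b^\xi\ge w_S-\epsilon_Vm_S$. The trunk receives the estimate of $v$ given by $\bar V$, which is feasible.

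Let $U_S(\xi,y)$ be the part of the expected utility that comes from plays passing through $S$. The margin over the promise is
$$\mu_S(\xi,y)=U_S(\xi,y)-\langle y,\,w_S-\epsilon_Vm_S\rangle .$$
The **local gain** $g_S(\xi)$ is the minimum of $\mu_S(\xi,y)$ over all $y$ that follow the model in $S$ and its ancestors. The **local risk** is $c_S(\xi)=-\min_y\mu_S(\xi,y)$, where $y$ is unrestricted. This is the quantity that the skeleton measures.

SFRNR has a second parameter $q\in[p,1]$. In subgame $S$, it aims for
$$A_S=\max_\xi\big\{\,q\,g_S(\xi)-(1-q)\,c_S(\xi)\ :\ p\,g_S(\xi)\ge(1-p)\,c_S(\xi)\,\big\}.\tag{1}$$
For $q=p$, this is a local RNR. For $q=1$, it is the largest local gain that pays for its own risk. A feasible promise has a continuation with $g_S\ge0\ge c_S$, so $A_S\ge0$.

### 4.2 Computing SFRNR and the Complexity

A step outputs a strategy in $S$ and a promise $w_C$ for each child $C$. Its **balance** against a plan $\rho$ is
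$$B_S(\rho)=\sum_{z\text{ terminal in }S}\pi_c(z)x(z)\rho(z)u(z)+\sum_C\langle\rho,w_C\rangle-\langle\rho,w_S\rangle .$$
Fix a solver accuracy $\epsilon_R\in(0,1]$. Put $\eta_S=2\epsilon_V+\epsilon_R$ if $S$ has children, and $\eta_S=\epsilon_V+\epsilon_R$ otherwise.

**Lemma 1.** *Given a feasible $w_S$, we can compute a strategy in $S$, feasible promises for the children, and a number $\hat A_S\in[A_S,4P_S]$ such that*
$$B_S(\rho)\ge-\eta_SM_S(\rho)\qquad\text{for all }\rho\in K(p),\tag{2}$$
$$B_S(\rho)\ge\hat A_S-\eta_SM_S(\rho)\qquad\text{for all }\rho\in K(q).\tag{3}$$
*This takes $O(N^2\epsilon_R^{-2}\log(2/\epsilon_R))$ iterations. Each iteration calls $\bar V$ once per child and solves two convex quadratic programs of size $O(N)$.*

SFRNR applies the lemma in each subgame that it enters. Only $O(N)$ numbers pass between steps, so the cost of a play is linear in $D$. For CDRNR it is quadratic.

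The error in (2) and (3) is proportional to the probability that $\rho$ itself reaches $S$. This is why errors accumulate along one play and not over all subgames.

By **exact SFRNR** we mean the version that takes a maximizer of (1) and promises its true counterfactual values to the children. It satisfies (2) and (3) with $\epsilon_V=\epsilon_R=0$ and $\hat A_S=A_S$.

### 4.3 Soundness of SFRNR

Put $e=D(2\epsilon_V+\epsilon_R)$. The following theorems concern the strategy formed by all branches of the online algorithm. The sums run over all subgames, and all their terms are nonnegative.

**Theorem 2 (Gain of SFRNR).** *For every game, partitioning, model, $p\in[0,1)$ and $q\in[p,1]$,*
$$\mathcal G\ \ge\ R_q\ \ge\ \sum_SA_S-e .$$

Thus every subgame that offers a profitable self-financing deviation adds its value to the guarantee.

**Theorem 3 (Safety of SFRNR).** *Under the same assumptions,*
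$$\mathcal E\le\frac p{1-p}\,\mathcal G+\frac e{1-p}.$$
*For $q=p$, the right side can be lowered by $\frac1{1-p}\sum_SA_S$.*

Compared with [1], the error has no counts of information sets, but it carries the factor $1/(1-p)$. Theorem 6 shows that this factor is necessary.

## 5 Limits of Online Exploitation

### 5.1 Size of the Gain

Suppose that player 1 has a unique equilibrium plan $x^*$ and player 2 has a completely mixed equilibrium strategy $y^*$. Repeated rock-paper-scissors with observed moves is an example.

Let $\mathcal F$ be a set of subgames, none below another, and fix arbitrary play of player 2 in them. Let $\mathcal M$ contain all models that play this way in $\mathcal F$, play arbitrarily below $\mathcal F$, and follow $y^*$ elsewhere. Every model belongs to such a class, with $\mathcal F$ consisting of the subgames where it first departs from $y^*$.

**Theorem 4 (Optimal gain).** *In this setting, exact SFRNR with $q=1$ has $\mathcal G\ge\sum_{S\in\mathcal F}A_S$ for every model in $\mathcal M$. Every $p$-sound online algorithm has $\mathcal G\le\sum_{S\in\mathcal F}A_S$ for some model in $\mathcal M$. If $|\mathcal F|=1$, both statements hold for every $q\in[p,1]$ with $R_q$ in place of $\mathcal G$.*

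The competing algorithm may know the entire game and use unlimited computation. In these games, no larger gadget can therefore guarantee more from the first mistakes.

### 5.2 Timing of the Exploitation

The authors of [1] observe that exploiting a small early mistake can lead the player away from a much larger later one. The same can happen to SFRNR, because $A_S$ depends on the earlier steps. We now give a guarantee in every game against a benchmark that does not depend on those steps.

A **reference** is a model-independent strategy $x^0$ with feasible promises that satisfy (2) for all plans $\rho$ and start with at least $v-\epsilon_V$. Running SFRNR with $p=q=0$ produces one online. Compute $A_S^0$ and $P_S^0$ from the reference's reaches and promises, and put
$$\Pi=\mathbb E\Big[\max_{S\text{ on the play}}A_S^0/P_S^0\Big],$$
where $x^0$ plays against the model. This is the value of leaving the reference at the best moment, chosen in hindsight.

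**Delayed SFRNR** privately draws $\theta\in[\delta,4]$ with density proportional to $1/\theta$. It follows the reference until the first subgame with $\hat A_S^0\ge\theta P_S^0>0$, and runs SFRNR from there.

**Theorem 5 (Optimal timing).** *For every game, reference, model and $\delta\in(0,1)$, delayed SFRNR satisfies $R_p\ge-e$ and*
$$\mathcal G\ge R_q\ge\frac{\Pi-\delta}{\ln(4/\delta)}-e .$$
*Conversely, let $q=1$ and $\epsilon_V=0$. If an online algorithm guarantees $\mathcal G\ge(\Pi-\delta)/\ell$ for all games, references and models, then $\ell\ge(1-o(1))\ln(1/\delta)$ as $\delta\to0$.*

In the game used for the converse, CDRNR with $p>0$ takes the first opportunity, which can be an arbitrarily small fraction of $\Pi$.

### 5.3 Error of the Value Function

**Theorem 6 (Optimal error).** *Let $k\ge2$ and $2(D-1)\epsilon_V\le1$. Consider any randomized algorithm that sees only the subgames it enters and calls $\bar V$ only at their roots and the roots of their children. There is a game and a value function with error $\epsilon_V$ for which*
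$$\mathcal E=-\mathcal G\ge2(D-1)(1-1/k)\,\epsilon_V .$$

In this game, $\mathcal E-\frac p{1-p}\mathcal G=\frac{\mathcal E}{1-p}$. Hence neither the constant 2 nor the factor $1/(1-p)$ in Theorem 3 can be improved.

## 6 Related Work

The closest work is [1]. It supplies the problem, the form of the safety bound, and the idea of evaluating the standard value function on mixed ranges. The objective comes from RNR [2]. Paying for risk out of gain also underlies the safe exploitation of Ganzfried and Sandholm [11], where the gain comes from earlier repetitions of the game.

Passing counterfactual values to subgames and averaging them over iterations comes from CFR-D [5] and DeepStack [4]. The error bounds of DeepStack and Student of Games [7] concern equilibrium play and contain game-dependent factors. Reach subgame solving [6] divides the opponent's gifts among subgames. SFRNR leaves gifts from earlier subgames unspent.

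Safe exploitation search [8] and OX-Search [9] refine a blueprint using estimated reaches of the opponent. ABD [10] evaluates the model beyond the depth limit, so it is not online in our sense and our limits on the gain do not apply to it. It retains the full gadget. Kubíček, Lisý and Sandholm [12] refine the solutions of the standard gadgets and note the linear growth of the full gadget as an obstacle. Li and Huang [13] certify restricted responses by a best response over the whole tree.

Several of our tools are classical. Theorem 1(a) uses tree contraction [14], and Theorem 1(b) adapts a transcendence argument for generic polygons [15]. Lemma 1 combines the Charnes–Cooper transformation [16] with online gradient descent [17]. The random threshold and the hard sequence in Theorem 5 come from online search and one-way trading [18].

## 7 Conclusion

Requiring each subgame to finance its own risk makes depth-limited robust responses sound in online play, at a cost per step that is independent of depth. It also turns the guarantee of nonnegative gain into a quantitative one. The guarantee is exactly optimal for first mistakes in the games of Section 5.1, and the timing ratio and the error have optimal leading constants. We do not claim to recover the full RNR, which uses parts of the model that an online algorithm never sees. How best to divide gifts among subgames in general games remains open.

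## A Pseudocode

```
S ← trunk;  promise ← value estimate at the root;  skeleton ← one node
loop
    compute a strategy in S and the children's promises (Lemma 1)
    play this strategy until the play leaves S
    if the game has ended, stop
    C ← the child that was entered
    update the reaches of chance, player 1 and the model
    extend the skeleton through S to C and contract it (Theorem 1a)
    promise ← the promise of C;  S ← C
```

## B Proofs

### Proof of Theorem 1

**(a)** Let $b$ be the vector of counterfactual values at the root of $S$. The best-response value in the whole game is
$$\Phi(b)=\min_y\,[\kappa(y)+\langle y,b\rangle],$$
where the linear function $\kappa$ collects the payoffs outside the subtree of $S$. By perfect recall, the information sets of player 2 form a tree. Backward induction on this tree writes $\Phi$ as a formula of sums, minima and constants in which each $b(I)$ occurs once.

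Replace every subformula without variables by its value. The constant arguments of a sum or a minimum then act on the remaining part by a map $s\mapsto\min(\alpha,s+\beta)$, where $\alpha=\infty$ is allowed. Such maps are closed under composition, so we can merge every node having one nonconstant argument into that argument. The resulting tree has $n$ leaves, and each inner node has at least two children. It therefore has at most $2n-1$ nodes, each carrying a pair $(\alpha,\beta)$.

We read this tree as a game in which player 1 observes nothing. At a node with finite $\alpha$, player 2 may quit with utility $\alpha$. Otherwise $\beta$ is collected and the play continues. At a minimum, player 2 picks a child. At a sum, chance moves to each child with weight one, observed by player 2. At a leaf $I$, chance moves to $h\in I$ with weight $\pi_c(h)x(h)$.

The best-response value of this game is $\Phi(b)$. In both games, the reach vectors of best responses form the superdifferential of $\Phi$ at $b$, so they coincide. The optimal replies below each $I$ also coincide. Hence so do the resulting values of player 1's information sets.

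To pass to a child, substitute the formulas of $S$ for the leaves, with constants at the other exits. The new formula has size $O(N)$, and one bottom-up pass contracts it.

**(b)** Let $L=D-1$ and choose algebraically independent $\theta_1,\dots,\theta_L\in(0,1)$. Player 2 secretly picks one of two types. A chain of public chance moves, one per level, leads to each of $L$ exits with probability $1/(2L)$ and to $S$ with probability $1/2$.

At exit $j$, player 1 guesses the type. A correct guess pays $1-\theta_j$ for the first type and $\theta_j$ for the second, and a wrong guess pays 0. In $S$, player 1 chooses a payoff $\pm1$, which is paid only against the first type. Let $\beta\in[-1,1]$ be its mean. The full gadget has value
$$\Phi(\beta)=\frac12\min_{t\in[0,1]}\Big[t\beta+\frac1L\sum_j\max\{t(1-\theta_j),\,(1-t)\theta_j\}\Big].$$
The second term is convex in $t$. Its slopes lie in $[-1,1]$ and jump by $1/L$ at each $\theta_j$. Thus $\Phi$ is affine with slope $\theta_j/2$ on a subinterval of $[-1,1]$ of length $1/L$.

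Suppose an explicit game has value $\Phi(\beta)$ for all $\beta\in[-1,1]$. Let $\mathbb F$ be the field generated by the numbers in its description. For rational $\beta$, its sequence-form linear program has coefficients in $\mathbb F$, so $\Phi(\beta)\in\mathbb F$. Two rational points in the $j$-th interval give $\theta_j\in\mathbb F$. Hence $\mathbb F$ has transcendence degree at least $L$ and needs at least $L$ generators. ∎

### Proof of Lemma 1

We drop the index $S$ from $m$, $M$, $B$ and $\eta$. If $m=0$, any strategy with zero promises and $\hat A_S=0$ works, so assume $m\ne0$.

Let $M_0=\min_{\rho\in K(q)}M(\rho)$, so that $M_0\le P_S$. For $\rho\in K(q)$, the objective of (1) is at most $\mu_S(\xi,\rho)\le4M(\rho)$. Hence $A_S\le4M_0$. Define
$$\Lambda=\operatorname{conv}\big(K(p)\times\{0\}\ \cup\ K(q)\times\{1\}\big).$$
Every $(\rho,s)\in\Lambda$ satisfies $\rho\in K((1-s)p+sq)$ and $sM_0\le M(\rho)$.

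For a target $a\in[0,4]$, we give a procedure that always returns feasible promises. If $aM_0\le A_S$, it also achieves
$$B(\rho)\ge saM_0-(\eta-\epsilon_R/2)\,M(\rho)\qquad\text{on }\Lambda.\tag{4}$$
Both sides vanish when $M(\rho)=0$, so only points with $M(\rho)>0$ matter.

*Decision sets.* Player 1 chooses a realization plan $\chi$ inside $S$, with weight one at each of its root information sets. These plans form a polytope in a unit cube of dimension at most $N$.

For a sequence $\sigma$ of player 2 inside $S$, let $I_\sigma$ be the root information set where it starts. We include one empty sequence for each root information set. Map $(\rho,s)$ to the vector $\zeta$ with
$$\zeta_\sigma=\frac{\rho(\sigma)\,m(I_\sigma)}{M(\rho)},\qquad\zeta_0=\frac{sM_0}{M(\rho)}.$$
All coordinates lie in $[0,1]$. The numerators are linear and vanish when $M(\rho)=0$. The image $Z$ is therefore the convex hull of the images of the vertices of $\Lambda$ with $M>0$.

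The skeleton describes the part of $\Lambda$ relevant to $S$ by $O(N)$ linear constraints. Homogenizing them and adding $M=1$ describes $Z$ with $O(N)$ variables and constraints. Projection onto either decision set is thus a convex quadratic program of size $O(N)$.

*Iterations.* Both players run projected online gradient steps for $T=\lceil144(N+1)^2/\epsilon_R^2\rceil$ rounds. In round $i$, they propose $\chi^i$ and $\zeta^i$, and we take a preimage $(\rho^i,s^i)$ of $\zeta^i$. Let $r_C(\chi)$ be player 1's reach at child $C$, and let $u_S(\chi,\rho)$ be the terminal sum in the definition of $B$. We call $\bar V$ at each child with $(r_C(\chi^i),\rho^i)$ and obtain $(w_C^i,w_C'^{\,i})$.

Let $B^i$ be the balance of $\chi^i$ with promises $w_C^i$. Player 2 receives the loss $\lambda^i$ and player 1 receives the reward $f^i$, where
$$\lambda^i(\zeta)=\frac{B^i(\rho)-saM_0}{M(\rho)},$$
$$f^i(\chi)=\frac{u_S(\chi,\rho^i)+\sum_C\langle r_C(\chi),w_C'^{\,i}\rangle-\langle\rho^i,w_S\rangle-s^iaM_0}{M(\rho^i)}.$$
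The zero-sum identity of $\bar V$ gives $\lambda^i(\zeta^i)=f^i(\chi^i)$.

*Regret.* Consider the leaves of $S$, terminal or not, at which player 2's sequence is $\sigma$. Their total weight $\pi_cx$ is at most $m(I_\sigma)$, because one pure strategy of player 2 allows all of them. Also $|w_C^i|\le2m_C$ for the reach of round $i$, and $|w_S|\le2m$. Thus $\lambda^i$ is linear in $\zeta$ with coefficients in $[-4,4]$. Symmetrically, the leaves sharing a sequence of player 1 contribute weight at most $M(\rho^i)$, so the coefficients of $\chi$ in $f^i$ lie in $[-2,2]$.

With a suitable fixed step, online gradient descent has regret at most the diameter times the gradient bound times $\sqrt T$ [17]. The two regrets therefore sum to at most $4(N+1)\sqrt T+2N\sqrt T\le T\epsilon_R/2$. For all $\zeta$ and $\chi$, we obtain
$$\frac1T\sum_i\lambda^i(\zeta)\ge\frac1T\sum_if^i(\chi)-\frac{\epsilon_R}2.\tag{5}$$

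*Comparator.* Let $\xi^*$ maximize (1), and let $\chi^*$ be its part in $S$. Write $\rho^i=ty^F+(1-t)y$ with $t=(1-s^i)p+s^iq$. Change both $y^F$ and $y$ below $S$ to the continuations $\tau_C$ underlying the answers of $\bar V$ in round $i$. Call the resulting mixture $\hat\rho$. Then
$$\mu_S(\xi^*,\hat\rho)\ge t\,g_S(\xi^*)-(1-t)\,c_S(\xi^*)\ge s^iA_S .$$
The second inequality combines the constraint of (1), with weight $1-s^i$, and its objective, with weight $s^i$. On the other hand,
$$U_S(\xi^*,\hat\rho)\le u_S(\chi^*,\rho^i)+\sum_C\langle r_C(\chi^*),\,w_C'^{\,i}+\epsilon_Vm'_C\rangle .$$
The sum $\sum_C\langle r_C(\chi^*),m'_C\rangle$ is the probability of reaching a child. It is at most $M(\rho^i)$, and it is zero if $S$ has no children. If $aM_0\le A_S$, the last two displays give $f^i(\chi^*)\ge-(\eta-\epsilon_R)$.

We output the averages of $\chi^i$ and $w_C^i$. Their balance is the average of the $B^i$, so (5) yields (4).

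*Feasibility.* Each $w_C^i$ is feasible for the reach $r_C(\chi^i)$, as witnessed by some continuation. Average the corresponding realization plans below $C$. The result is a continuation for the averaged reach. The vector $m_C$ is linear in the plan, and each $b^\xi(I)$ is concave in it, being a minimum of linear functions. Hence the averaged promise is feasible.

*Choice of the target.* One linear program checks (4), and $a=0$ always passes. Bisect $[0,4]$, raising the lower end $a_-$ after a pass and lowering the upper end $a_+$ after a failure. A failure implies $aM_0>A_S$, so $a_+M_0\ge A_S$ throughout.

Stop when $a_+-a_-\le\epsilon_R/2$. Return the output for $a_-$ and put $\hat A_S=a_+M_0\in[A_S,4P_S]$. Since $sM_0\le M(\rho)$, inequality (4) gives $B(\rho)\ge s\hat A_S-\eta M(\rho)$ on $\Lambda$. The cases $s=0$ and $s=1$ are (2) and (3). ∎

### Proof of Theorems 2 and 3

The output in a subgame depends only on the path to it, so all outputs together define one strategy $x$. By induction, all promises are feasible, and Lemma 1 applies in every subgame.

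Let $w_0\ge v-\epsilon_V$ be the trunk's promise. Every other promise occurs in the balances once with each sign. For every plan $\rho$, this gives
$$u(x,\rho)=w_0+\sum_SB_S(\rho).\tag{6}$$
The sum $\sum_S\eta_SM_S(\rho)$ is the expected total of $\eta_S$ along a play of $x$ against $\rho$. A play visits at most $D$ subgames, and at most $D-1$ of them have children. The sum is therefore at most $e-\epsilon_V$.

Substituting (2) into (6) gives $R_p\ge-e$. Substituting (3) gives
$$R_q\ge\sum_S\hat A_S-e\ge\sum_SA_S-e .$$
This proves Theorem 2. Dividing the bounds on $R_p$ by $1-p$ proves both statements of Theorem 3. ∎

### Proof of Theorem 4

For $S\in\mathcal F$, the number $A_S$ is the same for all models in $\mathcal M$. The guarantee for SFRNR follows from Theorem 2. We prove the converse.

The linear function $u(x^*,\cdot)$ is minimized at the relatively interior point $y^*$, so it equals $v$ everywhere. Let $b^*$ be the counterfactual values of $x^*$ at $S\in\mathcal F$. Then $U_S(x^*,y)=\langle y,b^*\rangle$ for all $y$. Otherwise, switching to a best response from the root of $S$ would push the utility below $v$. Define $\mu_S^*$, $g_S^*$, $c_S^*$ and $A_S^*$ using the reach of $x^*$ and the promise $b^*$.

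*Step 1: $A_S^*\le A_S$.* Let $x'$ follow SFRNR in the proper ancestors of $S$. At $S$ and at every other exit from these ancestors, let it use a continuation that keeps the promise. The model agrees with $y^*$ in the ancestors. Summing (2) over them shows that $x'$ has $R_p\ge0$ for the model $y^*$.

The gain against $y^*$ is at most zero, so $x'$ has zero exploitability and equals $x^*$. Thus SFRNR reaches $S$ as $x^*$ does, and $w_S\le b^*$. Lowering a promise cannot lower the optimum of (1), so $A_S^*\le A_S$.

*Step 2: one subgame.* Problem (1) is a feasible linear program. By duality, there is $\nu\ge0$ with
$$A_S^*=\max_\xi\big[\alpha\,g_S^*(\xi)-\beta\,c_S^*(\xi)\big],\qquad\alpha=q+\nu p,\quad\beta=1-q+\nu(1-p).$$
By the minimax theorem, there are plans $y_S$ and $y'_S$, with $y_S$ following the model in $S$ and its ancestors, such that
$$\alpha\,\mu_S^*(\xi,y_S)+\beta\,\mu_S^*(\xi,y'_S)\le A_S^*\qquad\text{for all }\xi.$$
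We may let $y_S$ agree with $y^*$ outside the subtree of $S$.

Any $p$-sound algorithm plays $x^*$ against the model $y^*$, by the argument of Step 1. If it is online, it also plays $x^*$ outside the subtree of $S$ against the model $y_S$. Let $x$ be its strategy for that model, averaged over its randomness, and let $\xi_S$ be its continuation at $S$. Then $u(x,y)-v=\mu_S^*(\xi_S,y)$ for all $y$. Hence
$$R_q+\nu R_p=\alpha\,\mathcal G-\beta\,\mathcal E\le A_S^* .$$
Since $R_p\ge0$, we obtain $R_q\le A_S^*\le A_S$.

*Step 3: several subgames.* Let $q=1$. Take the model in $\mathcal M$ that follows $y_S$ in the subtree of each $S\in\mathcal F$. Being online, the algorithm uses $\xi_S$ at each $S\in\mathcal F$ and $x^*$ elsewhere. Its gain is $\sum_{S\in\mathcal F}\mu_S^*(\xi_S,y_S)$, which is at most $\sum_{S\in\mathcal F}A_S$ by Step 2. ∎

### Proof of Theorem 5

Fix $\theta$. Subgames that follow the reference satisfy (2), and they satisfy (3) with zero in place of $\hat A_S$. All other subgames satisfy Lemma 1.

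Let $X\in[0,4]$ be the maximum of $\hat A_S^0/P_S^0$ along a play of $x^0$ against the model. The subgames where exploitation starts are reached in disjoint events of total probability $\Pr[X\ge\theta]$. Identity (6) therefore gives
$$R_p\ge-e,\qquad R_q\ge\theta\Pr[X\ge\theta]-e .$$
Each $R_t$ is concave in the strategy. The mixture over $\theta$ thus has $R_p\ge-e$ and
$$R_q+e\ge\frac1{\ln(4/\delta)}\int_\delta^4\Pr[X\ge\theta]\,d\theta\ge\frac{\mathbb E X-\delta}{\ln(4/\delta)}\ge\frac{\Pi-\delta}{\ln(4/\delta)} .$$

For the converse, take a small $\delta$ and put
$$\gamma=\frac1{\ln(1/\delta)},\qquad D=1+\Big\lfloor\frac{\ln(\gamma/\delta)}{\ln(1+\gamma)}\Big\rfloor,\qquad d_k=(1+\gamma)^{k-D}.$$
Then $d_k\ge\delta/\gamma$ for $1\le k\le D$, and $D\ge\ln(\gamma/\delta)/\gamma$.

At each of $D$ levels, player 1 stops or continues. After a stop, player 2 pays 0 or 1 and the game ends. Never stopping pays 0. The reference never stops, and all its promises are zero. Model $j$ pays 1 at level $k$ with probability $d_k$ if $k\le j$, and never pays at later levels. For this model, $\Pi=d_j$.

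Let $s_k$ be the probability that an online algorithm stops at level $k$ against model $D$. This probability is the same against every model $j\ge k$, and $\sum_ks_k\le1$. The gain against model $j$ is $\mathcal G_j=\sum_{k\le j}s_kd_k$, so
$$\sum_j\frac{\mathcal G_j}{d_j}=\sum_ks_k\sum_{j\ge k}(1+\gamma)^{k-j}\le\frac{1+\gamma}\gamma .$$
The assumed guarantee gives $\mathcal G_j/d_j\ge(1-\gamma)/\ell$ for every $j$. Hence
$$\ell\ge\frac{1-\gamma}{1+\gamma}\ln(\gamma/\delta)=(1-o(1))\ln(1/\delta).\qquad∎$$

### Proof of Theorem 6

Player 2 has no moves. In each of the first $D-1$ levels, player 1 publicly picks one of $k$ actions. A secret sequence specifies one correct action per level. The last level has a forced move and pays $-2\epsilon_V$ times the number of wrong picks. The value of the game is 0, and $\mathcal E=-\mathcal G$.

Let $W_j$ count the wrong picks among the first $j$. After $j\ge1$ picks, the true conditional value is $-2\epsilon_VW_j$. Let $\bar V$ report $-2\epsilon_VW_{j-1}-\epsilon_V$ there to both players, and 0 at the root. This value function has error $\epsilon_V$ and satisfies the zero-sum identity.

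Draw the secret uniformly. Everything the algorithm sees before pick $j$ is independent of the $j$-th secret action. That pick is therefore wrong with probability $1-1/k$. The average exploitability is $2(D-1)(1-1/k)\epsilon_V$, and some secret attains at least this value. ∎
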